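# For Narrow Networks, the Balanced Loss Is the Threshold at Which All Local Minima Hash

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier trained on many manifolds with a common geometry can learn a hidden layer that hashes new manifolds. Dikkala, Kaplun and Panigrahy study this for a random ReLU layer followed by two linear layers, with a square loss that gives positive and negative examples equal total weight. Their argument treats local minima as global. This is justified for a wide hidden layer, but a hash should be short. We ask how well the *worst* local minimum hashes when the hidden width $T$ is far below the number of classes. We measure the whitened hidden layer by the ratio $\rho$ of squared distance between manifolds to variance along a manifold, and determine the worst case up to factors $1\pm O(1/T)$. The balanced loss turns out to lie exactly at a phase transition. The worst $\rho$ is of order $T$ if negatives outweigh positives, is $(1+o(1))\sqrt T$ at balance, and stays bounded if positives outweigh negatives. The guarantee holds on unseen non-linear manifolds and needs no variance regularizer. The matching local minima occur for round spheres whose identifier is a linear function of the input.

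## 1 Introduction

Suppose each input is generated as $x=f(\gamma,\theta)$, where $\gamma$ identifies an object and $\theta$ is its pose. Each class is then a manifold $M_\gamma$, and all classes share the map $f$. Dikkala, Kaplun and Panigrahy [DKP21] call a representation a *geometry sensitive hash* (GSH) if it varies little along each manifold and keeps different manifolds apart. They argue that the network $AB\sigma(Cx)$, trained to classify $m$ manifolds, learns such a representation in its hidden layer.

Two steps of their argument pull in opposite directions. A random projection shows that the hidden width $T$ can be logarithmic in the sample size. A separate lemma says that every local minimum is global. The proof of that lemma moves $AB$ to a nearby matrix of unrestricted rank and factors it again, which a narrow layer does not permit. This raises the question we study:

> *When the hidden layer is much narrower than the number of classes, how good a hash is the worst local minimum?*

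The answer depends on a design choice that [DKP21] made for another reason. To rule out the all-zero predictor, they weight the square loss so that positive and negative examples count equally. Let $\alpha$ be the weight of the negatives relative to the positives, so that their choice is $\alpha=1+O(1/m)$. For large $T$ we find:

| Weighting | Ratio $\rho$ at the worst local minimum |
|---|---|
| $3/4\le\alpha<1$ | $(1+o(1))\,\frac{2}{1-\alpha}$ |
| $\alpha=1$ | $(1+o(1))\,\sqrt T$ |
| $\alpha>1$ | $(1+o(1))\,\frac{\alpha-1}{2\alpha}\,T$ |

For $\alpha<3/4$ there are still local minima as poor as in the first row.

**Our contributions.**

- We bound the variance along manifolds at every second-order critical point by the root of an explicit cubic in $T$ and $\alpha$. The bound holds for arbitrary fixed features.
- We transfer the bound to unseen manifolds. For $\alpha\ge1$, every local minimum gives one-shot learning.
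- We construct local minima that match the bound up to a factor $1-1/T$. For $\alpha\le1$ and large $T$ they are far from global, since global minima have variance $O(1/T)$ on both sides of the transition.

### 1.1 Related Work

The closest work is [DKP21], from which we take the data model, the architecture, the loss and the notion of GSH. Their guarantee for unseen non-linear manifolds uses an explicit variance penalty.

The vanishing of within-class variance is also one part of *neural collapse* [PHD20]. Landscape results there usually treat the features as free variables. In that model, Zhu et al. [ZDZ+21] exclude spurious minima for cross-entropy when $T>m$. Zhou et al. [ZLD+22] treat the unweighted square loss, and leave open the analysis of the reweighted loss that is used in practice for many classes [HB21]. Jiang et al. [JZW+24] consider $T\ll m$, but study global optima. Galanti, György and Hutter [GGH22] show that collapse on the training classes transfers to new classes. Our generalization step is a routine argument of the kind found there and in [DKP21].

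Without weights or regularization, the problem is reduced-rank regression. It has no spurious minima [BH89] and amounts to discriminant analysis [GTBF91]. Weights are known to create local minima [SJ03]. Ouyang, Pong and Yue [OPY25] give tight conditions under which a factored nuclear-norm problem has none. These require the width to be at least the rank of the convex optimum, and we make no such assumption.

We borrow the idea of testing the Hessian along a random projection of a wide solution from Mei, Misiakiewicz, Montanari and Oliveira [MMMO17]. They use it to bound the objective value at local optima of low-rank semidefinite programs. To our knowledge, neither a sharp bound on collapse at narrow local minima nor the transition in $\alpha$ was known.

### 1.2 Notational Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms, and $\odot$ for the entrywise product. Training classes are indexed by $j\in[m]$. The symbol $\mathbb E_m$ averages over $j$, the symbol $\mathbb E_n$ averages over the $n$ points of class $j$, and $\hat{\mathbb E}=\mathbb E_m\mathbb E_n$.

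## 2 A Formal Framework for Narrow Hashing

Identifiers $\gamma\in S^{s-1}$ are drawn from a distribution $\mathcal M$. Each manifold $M_\gamma\subset S^{d-1}$ carries a distribution of points. The training set consists of $m$ independent manifolds and $n$ independent points on each. Throughout, $\sigma$ is the ReLU and $0<\eta\le1\le\beta$.

**Assumption 1 (Invertibility and spread).** There are a unit-vector-valued map $u(\gamma)$ and a map $\varphi$ such that, for $\omega\sim\mathcal N(0,I_d)$,
$$u(\gamma)=\mathbb E_\omega[\varphi(\omega)\sigma(\omega^\top x)]\ \text{ for all }x\in M_\gamma,\qquad \mathbb E|\varphi(\omega)|^2\le\beta,\qquad \|\mathbb E\,uu^\top\|_2\le\eta .$$

For $u(\gamma)=\gamma$, the first two conditions are the invertibility assumption of [DKP21], and isotropic identifiers have $\eta=1/s$. If the identifiers are only $\tau$-separated, one can take the $p$-th tensor power of $(1,\gamma)/\sqrt2$, which is essentially their ground-truth representation. Then $\eta$ is at most $((1+\tau)/2)^p$ plus the largest atom of $\mathcal M$, and $\beta$ must bound the squared norm of that power.

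**Definition 1 (Hashing ratio).** For a representation $h$, let
$$V(h)=\mathbb E\,\big|h(x)-\mathbb E[h\mid\gamma]\big|^2,\qquad S(h)=\mathbb E\,|h(x)-h(x')|^2,\qquad \rho(h)=S(h)/V(h),$$
where $x$ and $x'$ lie on independently drawn manifolds.

These are properties (A) and (B) of [DKP21], averaged over $\mathcal M$. One always has $S\ge 2V$.

The answer to our question is expressed through the root $w_*=w_*(T,\alpha)\in(0,1)$ of
$$w\,(w+\alpha-1)\,\big(T(1-w)+\alpha+4\big)=4\alpha. \tag{1}$$
The left side minus the right side has signs $+,-,+,-$ at $-\infty,0,1,+\infty$, so this root exists and is unique. Equation (1) gives
$$\alpha+w_*>1,\qquad w_*\ge \frac4{T+\alpha+4}. \tag{2}$$
For fixed $w\in((1-\alpha)_+,1)$, the left side of (1) tends to infinity with $T$. Hence $w_*\to(1-\alpha)_+$, and (1) then yields
$$w_*\to1-\alpha\quad(\alpha<1),\qquad w_*\sim\frac2{\sqrt T}\quad(\alpha=1),\qquad w_*\sim\frac{4\alpha}{(\alpha-1)T}\quad(\alpha>1).$$

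**Theorem (Informal).** *Let $\alpha\ge3/4$. With small weight decay and enough well-spread manifolds, every local minimum hashes unseen manifolds with ratio at least about $2/w_*$. For some geometries, a local minimum does no better.*

## 3 Theoretical Results

**The architecture.** The features are $z(x)=\sigma(Cx)$, where $C\in\mathbb R^{D\times d}$ is frozen and has independent $\mathcal N(0,I/D)$ rows. The hidden layer is $r=Bz\in\mathbb R^T$, and the score of class $j$ is $A_j^\top r$.

**The loss.** With $\Sigma=\hat{\mathbb E}\,rr^\top$ and $\lambda>0$, we minimize
$$F(A,B)=\mathbb E_m\Big[\mathbb E_n(1-A_j^\top r)^2+\alpha\,A_j^\top\Sigma A_j\Big]+\lambda\Big(\mathbb E_m|A_j|^2+\|B\|_F^2\Big).$$
This covers every one-hot square loss that weights the true class by $k>1$ and the other classes by $1$. Indeed, $k(1-t)^2-t^2=(k-1)(t-\frac k{k-1})^2+\text{const}$. So after rescaling $A$, $B$ and the objective, such a loss with weight decay on both layers becomes $F$ with $\alpha=m/(k-1)$.

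The balanced loss of [DKP21] has $k=m-1$, so $\alpha=m/(m-2)$. Here we apply their weights to the squared errors, as their appendix does.

**The hash.** The data terms of $F$ are unchanged by an invertible linear change of the hidden coordinates. We fix the coordinates by whitening, which uses no labels and can be absorbed into $A$ and $B$:
$$P=\Sigma+\tfrac\lambda\alpha I,\qquad y=P^{-1/2}r,\qquad h=y/\sqrt T .$$
The *defect* of the network is
$$w=1-\mathbb E_m|\mathbb E_nh|^2 .$$
Since $\hat{\mathbb E}\,hh^\top\preceq I/T$, the empirical within-class variance $\hat V(h)$ is at most $w$. A small defect also forces the network to use nearly all $T$ coordinates.

**A note on optimization.** A *second-order critical point* has zero gradient and positive semidefinite Hessian. Every local minimum is one, and gradient methods almost always avoid all other critical points [LPP+19].

Our first theorem is deterministic. It needs only the following empirical form of Assumption 1.

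**Definition 2 (Witness).** An *$(\eta,\beta)$-witness* consists of unit vectors $u_1,\dots,u_m$ and a matrix $\Psi$ with
$$\|\Psi\|_F^2\le\beta,\qquad \hat{\mathbb E}|\Psi z-u_j|^2\le\eta^2,\qquad \|\mathbb E_mu_ju_j^\top\|_2\le\eta .$$

**Theorem 1 (All local minima).** *Let $\alpha\ge3/4$ and $\lambda\le1/T$. Let $z$ be any features with $|z|\le3$ that have an $(\eta,\beta)$-witness. Then every second-order critical point of $F$ satisfies*
$$w\le w_*+\frac{2(T+\alpha)^3}{T}\,\Delta,\qquad\text{where }\Delta=7T^2\eta+4\lambda\beta .$$

**Theorem 2 (Unseen manifolds).** *Let $3/4\le\alpha\le\bar\alpha$ and $0<\epsilon<1$. There are $c_0,c_1>0$, depending only on $\bar\alpha$, with the following property. Suppose Assumption 1 holds and*
$$\eta\le\frac{c_0\epsilon}{T^4},\quad \lambda\le\frac{c_0\epsilon}{\beta T^2},\quad D\ge c_1\Big(d+\frac{\beta^2}{\eta^4}\Big),\quad m\ge c_1\Big(\frac1{\eta^2}+\frac1{\lambda^4\epsilon^2}\Big),\quad n\ge \frac{c_1}\epsilon .$$
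*Then, with probability at least $0.9$, every second-order critical point satisfies*
$$V(h)\le w_*+\epsilon,\qquad \rho(h)\ge\frac{2(1-1/T)}{w_*+\epsilon}.$$
*If $\alpha\ge1$, then in addition the one-shot rule "same manifold iff $|h(x)-h(x')|\le1/8$" errs with probability $O_{\bar\alpha}(w_*+\epsilon)$, both on pairs from one new manifold and on pairs from independent new manifolds.*

**Theorem 3 (Matching local minima).** *Fix $T\ge3$, $\alpha>0$ and $0<w_0<(1-1/T)w_*$. For all large $s$ there is a $\frac12$-separated family of round spheres with a polynomial generator and a linear inverse, satisfying Assumption 1 with $\eta=1/s$ and $\beta=4(s+T)$, for which the following holds.*

*Let $\lambda=s^{-5/4}$. With probability tending to $1$ as $m,n,D\to\infty$, the objective $F$ has a local minimum with $w\ge w_0-o(1)$ and*
$$\rho(Lr)=2/w_0+o(1)\qquad\text{uniformly over all nonzero linear maps }L .$$
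*The same is true if the weight in $F$ only tends to $\alpha$ as $m\to\infty$.*

Here $\eta\to0$ and $\lambda\beta\to0$ as $s\to\infty$. So for $\alpha\ge3/4$ these examples meet the hypotheses of Theorem 2. They also show that no other linear normalization would improve on whitening.

**Proof overview.** Imagine a whitened layer in which a fraction $w$ of the variance lies within classes, and in which each class's noise is orthogonal to its mean. With the best top layer, the loss is $1/(1+q)$, where $q=T(1-w)/\alpha$.

Now replace a small fraction $t$ of the layer's variance by fresh, perfectly invariant features. This loses $tT(1-w)/\alpha$ from $q$. The new signal points in directions that are still noisy, so it gains only about $tT/(\alpha+w)$. The exchange helps when $(1-w)(\alpha+w)<\alpha$, that is, when $w>1-\alpha$. At $\alpha=1$ the margin is only $w^2$, and it competes with a curvature term of size $4/T$. This is the origin of (1).

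Theorem 1 shows that no arrangement of classes is worse than this one. Theorem 3 shows that it occurs.

## 4 Properties of the Architecture

For the upper bounds, the ReLU layer serves only to supply a witness.

**Lemma 1.** *Under Assumption 1, suppose $D\ge c_1(d+\beta^2/\eta^4)$ and $m\ge c_1/\eta^2$ for a large absolute constant $c_1$. With probability at least $0.95$, we have $\|C\|_2\le3$ and there is a $(2\eta,100\beta)$-witness.*

The proof is a standard random-feature estimate (Appendix A).

## 5 Properties of Local Minima

### 5.1 GSH Property on Train Manifolds

Let $\mu_j$ and $W_j$ be the empirical mean and covariance of $y$ on class $j$. Omitting the index $j$, define
$$H=(\alpha I+W)^{-1},\qquad N=(\alpha I+W+\mu\mu^\top)^{-1},\qquad \ell=\frac1{1+\mu^\top H\mu},\qquad a=P^{1/2}A_j .$$
Since $H\preceq I/\alpha$ and $\hat{\mathbb E}|y|^2\le T$,
$$\mathbb E_m\frac1\ell\le1+\frac{T(1-w)}\alpha,\qquad \mathbb E_m\operatorname{tr}W\le Tw. \tag{3}$$
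The first-order conditions identify $\ell_j$ as the loss of class $j$.

**Lemma 2.** *If $|z|\le3$, then at a critical point*
$$a=N\mu=\ell H\mu,\qquad a^\top\mu=1-\ell,\qquad \mathbb E_n(1-a^\top y)^2+\alpha|a|^2=\ell,\qquad \alpha|a|^2\le\ell(1-\ell).$$
*Moreover $\|B\|_F^2\le1/\lambda$ and $\operatorname{tr}\Sigma\le3/(2\sqrt\alpha)$.*

Next we test the Hessian along a random invariant feature that is uncorrelated with the current layer.

**Lemma 3 (Curvature).** *Under the hypotheses of Theorem 1, every second-order critical point satisfies*
$$\mathbb E_m\big[\ell^2\operatorname{tr}H-(\alpha+4\ell)|a|^2\big]\le\Delta .$$

Classes may have very different losses and covariances, and the expression above is not convex in them. An exact algebraic identity shows that the homogeneous case is nevertheless the worst. Put
$$\ell_*=\frac{\alpha}{\alpha+T(1-w_*)},\qquad \Lambda=T\ell_*^2\left(\frac{1+4\ell_*^2/\alpha}{\alpha}-\frac1{(\alpha+w_*)^2}\right).$$

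**Lemma 4 (Certificate).** *In the setting of Lemma 3,*
$$\Lambda\,(w-w_*)+\frac19\,\mathbb E_m\frac{(\ell-\ell_*)^2}{\ell}\le\Delta,\qquad\text{and}\qquad \Lambda\ge \frac T{2(T+\alpha)^3}.$$

Theorem 1 follows at once. In contrast, global minima see no transition.

**Proposition 5.** *Let $T\ge3$ and $\alpha>0$, and suppose $|z|\le3$ and there is an $(\eta,\beta)$-witness. Every global minimum satisfies*
$$w\le\frac{\alpha+2}T+\frac T\alpha\big((7\alpha+1)\eta+2\lambda T\beta\big).$$

In particular, for $\alpha\le1$, large $T$ and $w_0$ near its upper limit, the local minima of Theorem 3 are not global. The proofs for this subsection are in Appendix B.

### 5.2 Local Minima That Attain the Bound

Fix $T,\alpha,w_0$ as in Theorem 3. Constants here and in Appendix C may depend on these, but not on $s$.

**The manifolds.** Let $\Gamma\subset\{\pm1\}^s$ be a subgroup under $\odot$ that contains $-\mathbf 1$ and has two properties:

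- Any $3T+2$ coordinates of a uniform $b\in\Gamma$ are independent uniform signs.
- Distinct elements have inner product at most $s/2$.

For large $s$, the group generated by $-\mathbf 1$ and $\lceil\sqrt s\rceil$ random vectors works with high probability, by two union bounds. A given nonconstant monomial equals $1$ on all the random generators with probability at most $2^{-\sqrt s}$. A given product that involves a random generator has coordinate sum above $s/2$ with probability at most $e^{-s/8}$.

Draw $b$ uniformly from $\Gamma$. Let $\gamma=b/\sqrt s$, and let $\nu_i=b_{3i-2}b_{3i-1}b_{3i}$ for $i\in[T]$. For a unit vector $\theta\in\mathbf 1^\perp\subset\mathbb R^T$, set
$$y=\nu\odot\big(\sqrt{1-w_0}\,\mathbf 1+\sqrt{Tw_0}\,\theta\big),\qquad x=\frac{(b,y)}{\sqrt{s+T}} .$$
Each class is a round $(T-2)$-sphere. We draw $\theta$ uniformly from an orthonormal basis of $\mathbf 1^\perp$ and its negatives, so the data have a finite support $X$. Assumption 1 holds with $u=\gamma$ and $\varphi(\omega)=2\sqrt{1+T/s}\,(\omega_1,\dots,\omega_s)$.

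The class mean and covariance of $y$ are
$$\mu=\sqrt{1-w_0}\,\nu,\qquad W=w_1\big(I-\nu\nu^\top/T\big),\qquad\text{where } w_1=\frac{Tw_0}{T-1}<w_* .$$
Thus $\mathbb Ey=0$, $\mathbb E\,yy^\top=I$ and $\mathbb EW=w_0I$. Limited independence gives
$$\mathbb E[b\mid\nu]=0,\qquad \mathbb E[bb^\top\mid\nu]=I. \tag{4}$$
Finally, $x\mapsto-x$ preserves the distribution and permutes the classes.

**The reduced objective.** We will show that the network can settle on the noisy features $y$, even though the invariant features $b$ are equally cheap. Let $\mathcal H$ be the reproducing kernel Hilbert space on $X$ of $K(x,x')=\mathbb E\,\sigma(\omega^\top x)\sigma(\omega^\top x')$. For $r:X\to\mathbb R^T$ with class means $\mu_r$, class covariances $W_r$ and second moment $\Sigma_r$, define
$$\phi(r;Q)=\mathbb E_b\,\frac1{1+\mu_r^\top(\alpha\Sigma_r+W_r+Q)^{-1}\mu_r},\qquad \Phi(r)=\phi(r;\lambda I)+\lambda\|r\|_{\mathcal H}^2 .$$
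Then $\Phi$ is the population objective at $D=\infty$, minimized over the top layer. The next lemma shows that weight decay makes non-linear perturbations expensive.

**Lemma 6.** *$\mathcal H$ is the orthogonal sum of the linear functions $p^\top x$, which have squared norm $4|p|^2$, and a space of even functions $\zeta$, which satisfy $\operatorname{Var}\zeta=O(s^{-2})\|\zeta\|_{\mathcal H}^2$.*

**Lemma 7.** *Let $s$ be large and $\lambda=s^{-5/4}$. There are a nonempty compact set $\mathcal K$ of invertible matrices and a compact neighborhood $\mathcal U$ of $\mathcal Ky=\{My:M\in\mathcal K\}$ in $\mathcal H^T$ such that the set of minimizers of $\Phi$ on $\mathcal U$ is exactly $\mathcal Ky$.*

Appendix C proves these lemmas and deduces Theorem 3.

## 6 Generalization to Unseen Data

By Lemma 2, at every critical point $h=Gz$ for a matrix with $\|G\|_F^2\le\alpha/\lambda^2$. Uniform convergence over this class is therefore enough.

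**Lemma 8.** *Fix $C$ with $\|C\|_2\le3$, and let $R\ge1$ and $n\ge2$. With probability at least $0.95$, the following holds for all $h=Gz$ with $\|G\|_F\le R$. The empirical and population means of $h$, of $hh^\top$ (in nuclear norm) and of $(\frac14-|h|^2)_+$ differ by $O(R^2/\sqrt m)$. So do $\frac n{n-1}\hat V(h)$ and $V(h)$.*

Together with Theorem 1, this gives the ratio bound in Theorem 2. One-shot learning needs more, because a large average distance could come from a few distant classes. The second term in Lemma 4 rules this out: it shows that almost all classes have loss $O(1/T)$, and so have means far from the origin. The details are in Appendix D.

## 7 Conclusion and Discussion

A narrow network can have spurious local minima, and the weighting of the loss decides whether they are good hashes. They all are, with a ratio that grows with $T$, exactly when the negatives weigh at least as much as the positives. In terms of the weight $k$ on the true class, the transition is at $k=m+1$.

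The results have several limits. The guarantee concerns the whitened layer, not its raw coordinates. It requires $\lambda\beta$ to be small, which means less weight decay than [DKP21] prescribe, and the polynomial sample bounds are not optimized. For $\alpha<3/4$ we show that poor minima exist but do not identify the worst one. We also do not estimate how often training reaches the minima of Theorem 3. It would be interesting to know whether cross-entropy has a similar threshold.

## References

[BH89] P. Baldi, K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks*, 1989.

[CS09] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.

[DKP21] N. Dikkala, G. Kaplun, R. Panigrahy. For manifold learning, deep neural networks can be locality sensitive hash functions. arXiv:2103.06875.

[GGH22] T. Galanti, A. György, M. Hutter. On the role of neural collapse in transfer learning. ICLR 2022.

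[GTBF91] P. Gallinari, S. Thiria, F. Badran, F. Fogelman-Soulié. On the relations between discriminant analysis and multilayer perceptrons. *Neural Networks*, 1991.

[HB21] L. Hui, M. Belkin. Evaluation of neural architectures trained with square loss vs cross-entropy in classification tasks. ICLR 2021.

[JZW+24] J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, Z. Zhu. Generalized neural collapse for a large number of classes. arXiv:2310.05351.

[LPP+19] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019.

[MMMO17] S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT 2017.

[OPY25] W. Ouyang, T. K. Pong, M.-C. Yue. Burer–Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349.

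[PHD20] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.

[SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[SJ03] N. Srebro, T. Jaakkola. Weighted low-rank approximations. ICML 2003.

[ZDZ+21] Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, Q. Qu. A geometric analysis of neural collapse with unconstrained features. arXiv:2105.02375.

[ZLD+22] J. Zhou, X. Li, T. Ding, C. You, Q. Qu, Z. Zhu. On the optimization landscape of neural collapse under MSE loss: global optimality with unconstrained features. arXiv:2203.01238.

## A The Random ReLU Layer: Proof for Section 4

**Proof of Lemma 1.** First, $\mathbb E\|\mathbb E_mu_ju_j^\top-\mathbb Euu^\top\|_F^2\le1/m$.

Now condition on the training set, and write the rows of $C$ as $\omega_i/\sqrt D$. Let $q(\omega)=\hat{\mathbb E}(\omega^\top x)^2$, so that $\mathbb Eq^2\le3$. Let the $i$-th column of $\Psi$ be $\varphi(\omega_i)\mathbf 1[q(\omega_i)\le\sqrt D]/\sqrt D$. Then $\mathbb E\|\Psi\|_F^2\le\beta$.

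The vector $\Psi z(x)$ is an average of $D$ independent terms. Averaged over the training points, its variance is at most $\beta/\sqrt D$. By Cauchy–Schwarz, its averaged squared bias is at most $\beta\,\mathbb E[q\,\mathbf 1(q>\sqrt D)]\le3\beta/\sqrt D$.

By Markov's inequality, each of the three witness conditions fails with probability at most $0.01$. Finally, for $D\ge d$, the standard Gaussian matrix bound gives $\|C\|_2\le3$ except with probability $e^{-D/2}$. ∎

## B Local Minima: Proofs for Section 5.1

**Proof of Lemma 2.** The terms of $F$ that involve $A_j$ are $\frac1m\big(\mathbb E_n(1-a^\top y)^2+\alpha|a|^2\big)$. The expression in parentheses is minimized at $a=N\mu$, with value $1-a^\top\mu$. The Sherman–Morrison formula gives
$$a=\ell H\mu,\qquad a^\top\mu=1-\ell,\qquad \ell N=\ell H-aa^\top. \tag{5}$$
Hence $\alpha|a|^2\le a^\top H^{-1}a=\ell(1-\ell)\le1/4$.

Differentiating $F$ along $(Ae^{-\tau M},e^{\tau M}B)$ for all $M$ gives $BB^\top=\mathbb E_mA_jA_j^\top$. Since $\lambda|A_j|^2\le\alpha|a_j|^2\le1$, we get $\|B\|_F^2\le1/\lambda$. Also,
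$$\operatorname{tr}\Sigma=\hat{\mathbb E}\,z^\top B^\top r\le3\big(\hat{\mathbb E}|B^\top r|^2\big)^{1/2}=3\big(\mathbb E_mA_j^\top\Sigma A_j\big)^{1/2}\le3\big(\mathbb E_m|a|^2\big)^{1/2}\le\frac3{2\sqrt\alpha}.\qquad∎$$

**Proof of Lemma 3.** Let $\Pi$ project onto the orthogonal complement of the column space of $\hat{\mathbb E}[\Psi zy^\top]$. That column space has dimension at most $T$. For a standard Gaussian vector $g$, put
$$\xi(x)=g^\top\Pi\Psi z(x),\qquad \xi_j=g^\top\Pi u_j,\qquad \zeta=\xi-\xi_j\ \text{ on class }j.$$
Then $\hat{\mathbb E}[\xi y]=0$. Writing $\pi_j=\mathbb E_g\xi_j^2$, the witness conditions give
$$\pi_j\le1,\qquad \mathbb E_m(1-\pi_j)\le T\eta,\qquad \mathbb E_g\hat{\mathbb E}\zeta^2\le\eta^2,\qquad \mathbb E_g\hat{\mathbb E}\xi^2\le1+3\eta. \tag{6}$$

Let $J=\ell N-aa^\top$ and $e(x)=1-a^\top y(x)$. Freeze the matrix $P$, take a unit vector $v$, and move along the line
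$$y\mapsto y+\tau\xi v,\qquad a_j\mapsto a_j(\tau)=a_j+\tau\xi_jJ_jv .$$
In the original parameters, $B$ moves in the direction $P^{1/2}vg^\top\Pi\Psi$. Because $\hat{\mathbb E}[\xi y]=0$, along this line
$$\alpha A_j^\top\Sigma A_j+\lambda|A_j|^2=\alpha|a_j(\tau)|^2+\alpha\tau^2(a_j(\tau)^\top v)^2\,\hat{\mathbb E}\xi^2 .$$
The coefficient of $\tau^2$ in $F$ is nonnegative. Summing it over $v$ in an orthonormal basis gives
$$0\le\mathbb E_m\Big\{\mathbb E_n\big[|\xi_jJy+\xi a|^2-2e\,\xi\xi_j\operatorname{tr}J\big]+\alpha\xi_j^2\|J\|_F^2\Big\}+\alpha\,\mathbb E_m|a|^2\;\hat{\mathbb E}\xi^2+\lambda|\Psi^\top\Pi g|^2\operatorname{tr}P. \tag{7}$$

Substitute $\xi=\xi_j+\zeta$ inside the braces. By (5),
$$N^{-1}J=\ell I-\mu a^\top,\qquad J\mu=(2\ell-1)a,\qquad J=\ell H-2aa^\top,\qquad \mathbb E_ne=\ell .$$
So the coefficient of $\xi_j^2$ is
$$\operatorname{tr}(JN^{-1}J)+2a^\top J\mu+|a|^2-2\ell\operatorname{tr}J=2\ell|a|^2-\ell\operatorname{tr}J=4\ell|a|^2-\ell^2\operatorname{tr}H .$$
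The remaining terms in the braces are $|a|^2\,\mathbb E_n\zeta^2+2\xi_j\mathbb E_n[\zeta\psi]$, where
$$\psi=a^\top(Jy+a)-e\operatorname{tr}J=\ell\,a^\top Ny+\big(2|a|^2-\ell\operatorname{tr}N\big)e .$$
We have $\mathbb E_n(a^\top Ny)^2\le a^\top Na\le1/(4\alpha^2)$. We also have $\mathbb E_ne^2\le1$ and $\big|2|a|^2-\ell\operatorname{tr}N\big|\le T/\alpha$. Hence $(\mathbb E_n\psi^2)^{1/2}\le2T$.

Now average (7) over $g$ and use (6). There are four error terms.

- Replacing $\pi_j$ by $1$ costs at most $\frac43T^2\eta$, since $\ell^2\operatorname{tr}H\le\frac43T$.
- The terms containing $\zeta$ contribute at most $\eta^2/3+4T\eta$, by Cauchy–Schwarz.
- Replacing $\mathbb E_g\hat{\mathbb E}\xi^2$ by $1$ costs at most $3\eta/4$.
- The last term is at most $4\lambda\beta$, since $\operatorname{tr}P\le\sqrt3+4/3$.

Their sum is at most $\Delta$. ∎

**Proof of Lemma 4.** Put $\kappa=4/\alpha$ and $U_j=\alpha+\operatorname{tr}W_j/T$. Then $\operatorname{tr}H\ge T/U$, and $\mathbb E_mU\le\alpha+w$ by (3). Lemmas 2 and 3 give
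$$\mathbb E_m\Big[\frac{T\ell^2}U-\ell(1-\ell)(1+\kappa\ell)\Big]\le\Delta .$$
Let $t=(1-\ell_*)(1+\kappa\ell_*)$. Equation (1) says exactly that $t=T\ell_*/(\alpha+w_*)$. Using $T\ell^2/U\ge2t\ell-t^2U/T$, we obtain
$$\mathbb E_m\big[2t\ell-\ell(1-\ell)(1+\kappa\ell)\big]\le\Delta+\frac{t^2(\alpha+w)}T=\Delta+t\ell_*+\frac{T\ell_*^2\,(w-w_*)}{(\alpha+w_*)^2}. \tag{8}$$

The following identity can be checked by multiplying by $\ell$ and comparing coefficients:
$$2t\ell-\ell(1-\ell)(1+\kappa\ell)=t\ell_*+(1+\kappa\ell_*^2)\,\ell_*^2\Big(\frac1{\ell_*}-\frac1\ell\Big)+\frac{(\ell-\ell_*)^2}\ell\Big[1-(\kappa-1)\ell+\kappa(\ell+\ell_*)^2\Big].$$
If $\kappa\le1$, the last bracket is at least $1$. If $1<\kappa\le16/3$, it is at least $1-\frac{(\kappa-1)^2}{4\kappa}\ge\frac{23}{192}>\frac19$. By (3), $\mathbb E_m(1/\ell_*-1/\ell)\ge T(w-w_*)/\alpha$. Substituting into (8) proves the first claim.

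For the second claim, (2) and $\ell_*\ge\alpha/(T+\alpha)$ give
$$\Lambda\ge T\ell_*^2\Big(\frac1\alpha-\frac1{\alpha+w_*}\Big)\ge\frac{\alpha}{\alpha+1}\cdot\frac{4T}{(T+\alpha)^2(T+\alpha+4)}\ge\frac T{2(T+\alpha)^3}.\qquad∎$$

**Proof of Proposition 5.** Let $G$ be a standard Gaussian matrix with $T$ rows. Take $B=G\Psi$ and $A_j=Gu_j/|Gu_j|^2$. Then $\mathbb E|A_j|^2=1/(T-2)$. For $p=cu_j+p_\perp$ with $p_\perp\perp u_j$, the variable $A_j^\top Gp$ has mean $c$ and variance $|p_\perp|^2/(T-2)$.

In expectation, the first term of $F$ is therefore at most $\eta^2$, the second is at most $\alpha(\eta+\frac1{T-2})(1+3\eta)$, and the regularizer is at most $2\lambda T\beta$. So
$$\min F\le\frac\alpha{T-2}+\delta,\qquad\text{where }\delta=(7\alpha+1)\eta+2\lambda T\beta .$$
At a global minimum, Lemma 2, Jensen's inequality and (3) give $F\ge\mathbb E_m\ell\ge\alpha/(\alpha+T(1-w))$. Hence $\alpha+T(1-w)\ge T-2-T^2\delta/\alpha$, which is the claim. ∎

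## C Matching Local Minima: Proofs for Section 5.2

**Proof of Lemma 6.** Write $\sigma(t)=t/2+|t|/2$. With $t=x^\top x'$, this gives the arc-cosine kernel [CS09] in the form
$$K=\frac t4+K_{\rm even},\qquad K_{\rm even}=\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}=\frac1{2\pi}+\frac{t^2}{4\pi}+O(t^4).$$
The two summands generate spaces of odd and of even functions, so the sum of the spaces is orthogonal. The norm of a linear function is as stated because $X$ spans $\mathbb R^{s+T}$.

By the reproducing property, it remains to show that $\mathbb E[f(x)f(x')K_{\rm even}(x,x')]=O(s^{-2})$ whenever $\mathbb Ef=0$ and $\mathbb Ef^2=1$. The constant term contributes nothing. Four-wise independence gives $\max_x\mathbb E_{x'}(x^\top x')^4=O(s^{-2})$, so the Schur test bounds the remainder.

The term $t^2$ contributes
$$\|\mathbb E[f\,xx^\top]\|_F^2\le\sup_{\|R\|_F=1}\operatorname{Var}(x^\top Rx),$$
where $R$ may be taken symmetric. In blocks, $(s+T)\,x^\top Rx=b^\top R_{11}b+2b^\top R_{12}y+y^\top R_{22}y$. Here $\operatorname{Var}(b^\top R_{11}b)\le2$. Since $|y|^2=T$, we also have $\mathbb E(b^\top R_{12}y)^2\le T$ and $|y^\top R_{22}y|\le T$. So the supremum is $O(s^{-2})$. ∎

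**Proof of Lemma 7.** Near any $M_0y$ with $M_0$ invertible, each $r\in\mathcal H^T$ has a unique expression
$$r=M(y+\delta),\qquad \delta=Gb+\zeta,\qquad\zeta\text{ even}.$$
With $Q=\lambda(M^\top M)^{-1}$, Lemma 6 gives
$$\Phi(r)=\phi(y+\delta;Q)+4\lambda(s+T)\|M\|_F^2+\lambda\|M\delta\|_{\mathcal H}^2. \tag{9}$$
For the features $y$ we have $W\mu=0$. So every class has $\ell=\alpha/(\alpha+T(1-w_0))$ and $a:=\ell H\mu=\ell\mu/\alpha$.

*Step 1: the best $M$.* The function $M\mapsto\Phi(My)$ is continuous and coercive. Let $\mathcal K$ be its compact set of minimizers.

The function $\phi(y;Q)$ does not depend on $s$, and it is smooth and monotone in $Q\succeq0$. For a unit vector $v$, its derivative at $0$ in the direction $vv^\top$ is $\mathbb E(a^\top v)^2=\ell^2(1-w_0)/\alpha^2>0$. Hence, for some $c>0$,
$$\phi(y;Q)\ge\phi(y;0)+c\min(\|Q\|_2,1).$$
By continuity, a singular $M$ has $\Phi(My)\ge\phi(y;0)+c$. On the other hand, $M=s^{-1/4}I$ achieves $\phi(y;0)+O(\lambda\sqrt s)$. So for large $s$, every $M\in\mathcal K$ is invertible, and
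$$\|Q\|_2=O(\lambda\sqrt s)=O(s^{-3/4}),\qquad M^\top M\succeq\Omega(s^{-1/2})\,I. \tag{10}$$

*Step 2: the gradient in $\delta$ vanishes at $\delta=0$, for every invertible $M$.* The symmetry $x\mapsto-x$ gives $\phi(y+\zeta;Q)=\phi(-y+\zeta;Q)=\phi(y-\zeta;Q)$, which handles the even directions.

The perturbation $Gb$ leaves the class covariances unchanged, and leaves $\Sigma$ unchanged to first order. It shifts each class mean by $Gb$. The unperturbed class quantities depend only on $\nu$, so this contribution averages to zero by (4).

*Step 3: curvature in the affine directions.* For any function $\delta$ on $X$, let $\mathcal Q_Q(\delta)$ be the coefficient of $\tau^2$ in $\phi(y+\tau\delta;Q)$. Take $\delta_0=Gb+p$ with $p$ constant, and let $R=GG^\top+pp^\top$. Then $\mathbb E[\delta_0y^\top]=0$ and $\mathbb E[\delta_0\delta_0^\top\mid\nu]=R$. At $Q=0$, the denominator in $\phi$ is
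$$\frac1\ell+2\tau\,\delta_0^\top H\mu+\tau^2\big(\delta_0^\top H\delta_0-\alpha\,\mu^\top HRH\mu\big)+O(\tau^3).$$
Consequently $\mathcal Q_0(\delta_0)=\operatorname{tr}\big(R\;\mathbb E[(\alpha+4\ell)aa^\top-\ell^2H]\big)$.

Both $aa^\top$ and $H$ are combinations of $I$ and $\nu\nu^\top$, and $\mathbb E\nu\nu^\top=I$. Computing traces gives $\mathcal Q_0(\delta_0)=\chi\,\mathbb E|\delta_0|^2$, where
$$\chi=\frac{\ell^2}\alpha\left[\frac{4(1-w_0)}{\alpha+T(1-w_0)}-w_0\,\frac{\alpha+w_1-1}{\alpha+w_1}\right].$$

We claim that $\chi>0$. This is clear if $\alpha+w_1\le1$. Otherwise, replacing $w_0$ by the larger number $w_1$ only decreases the bracket. The resulting bracket is positive exactly when the left side of (1), evaluated at $w_1$, is below $4\alpha$. That holds because $w_1<w_*$.

*Step 4: all directions.* Split $\delta=\delta_0+\delta_1$, with $\delta_0=Gb+\mathbb E\zeta$ and $\delta_1=\zeta-\mathbb E\zeta$.

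Since $|y|=\sqrt T$, the first- and second-order changes in a class's mean and covariance are $O(\mathbb E[|\delta|^2\mid b]^{1/2})$ and $O(\mathbb E[|\delta|^2\mid b])$ respectively. The same holds for $\Sigma$, with unconditional expectations. The integrand of $\phi$ is smooth near a finite set of base points that does not depend on $s$. So for $\|Q\|_2\le1$,
$$|\mathcal Q_Q(\delta)|=O(\mathbb E|\delta|^2),\qquad |\mathcal Q_Q(\delta)-\mathcal Q_0(\delta)|=O(\|Q\|_2\,\mathbb E|\delta|^2).$$
Combine these bounds with Step 3, Young's inequality, (10) and Lemma 6. For $M\in\mathcal K$ and large $s$, the quadratic part of (9) in $\delta$ satisfies
$$\mathcal Q_Q(\delta)+\lambda\|M\delta\|^2_{\mathcal H}\ge\frac\chi2\,\mathbb E|\delta_0|^2+\big(\Omega(\lambda s^{3/2})-O(1)\big)\,\mathbb E|\delta_1|^2 .$$
Since $\lambda s^{3/2}=s^{1/4}$, this form is positive definite.

Now fix such an $s$. The space $\mathcal H^T$ is finite-dimensional and $\mathcal K$ is compact. By Step 2, on a neighborhood of $\mathcal Ky$ we have $\Phi(M(y+\delta))>\Phi(My)$ whenever $\delta\ne0$. The lemma follows from the definition of $\mathcal K$. ∎

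**Proof of Theorem 3.** Let $K_D$ be the Gram matrix of $z$ on $X$. It is an average of $D$ independent positive semidefinite matrices with mean $K$. So its range is almost surely contained in that of $K$, and $K_D\to K$.

With probability tending to $1$, the two ranges therefore agree, and the pseudoinverses converge. The hidden layers $Bz$ are then exactly the elements $r\in\mathcal H^T$. The least $\|B\|_F^2$ that realizes $r$ converges to $\|r\|_{\mathcal H}^2$, uniformly on $\mathcal U$.

Let $\hat\Phi(r)$ be the minimum of $F$ over all $A$ and all $B$ that realize $r$ on $X$. Because $\lambda>0$, each class's term is Lipschitz in $\alpha$, in that class's empirical distribution and in the overall empirical distribution, uniformly on $\mathcal U$. By the law of large numbers, $\hat\Phi\to\Phi$ uniformly on $\mathcal U$, in probability.

By Lemma 7, a minimizer $\hat r$ of $\hat\Phi$ on $\mathcal U$ approaches $\mathcal Ky$, and so is an interior point. The pair $(A,B)$ that attains $\hat\Phi(\hat r)$ is a local minimum of $F$, because $F(A',B')\ge\hat\Phi(B'z)$ for all $(A',B')$.

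Finally, $My$ has mean zero, covariance $MM^\top\succ0$ and average within-class covariance $w_0MM^\top$. Hence $\rho(LMy)=2/w_0$ for every $L\ne0$, and the defect of $My$ is
$$1-\frac{1-w_0}T\operatorname{tr}\big[(MM^\top+\tfrac\lambda\alpha I)^{-1}MM^\top\big]\ge w_0 .$$
The moments of $\hat r$ approach these, and $MM^\top$ is uniformly positive definite on $\mathcal K$. This gives both claims. ∎

## D Generalization Bounds: Proofs for Section 6

**Proof of Lemma 8.** Consider $\hat{\mathbb E}z$, $\hat{\mathbb E}zz^\top$, and $\frac n{n-1}$ times the average within-class covariance of $z$. Each is an average of $m$ independent, bounded, unbiased terms, so each has expected Frobenius error $O(m^{-1/2})$. The nuclear norm of $GEG^\top$ is at most $R^2\|E\|_F$. This handles everything except $(\frac14-|h|^2)_+$.

That function is $1$-Lipschitz in $\langle G^\top G,zz^\top\rangle$, where $\|G^\top G\|_F\le R^2$ and $\|zz^\top\|_F\le9$. For each $i\in[n]$, the $i$-th points of the $m$ classes are independent. Symmetrization, contraction and the Rademacher bound for linear classes [SB14, Chapter 26] bound the expected uniform deviation on these points by $O(R^2/\sqrt m)$. Average over $i$, and apply Markov's inequality to all four errors. ∎

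**Proof of Theorem 2.** We work on the events of Lemmas 1 and 8, with $R^2=\max(1,\alpha/\lambda^2)$. Then $\Delta=O(c_0\epsilon/T^2)$, so Theorem 1 gives $w\le w_*+\epsilon/2$ for small $c_0$. On the training set,
$$\hat V(h)\le w,\qquad \hat{\mathbb E}|h|^2-\hat V(h)=1-w,\qquad |\hat{\mathbb E}h|^2\le1/T .$$
Recall that $S=2(\mathbb E|h|^2-|\mathbb Eh|^2)$. For large $c_1$, Lemma 8 yields
$$V\le w_*+\epsilon,\qquad S-2V\ge2\,(1-1/T-w_*-\epsilon).$$
Together with $S\ge2V$, these imply the bound on $\rho$.

Now let $\alpha\ge1$. By (2) we may assume $T$ is large, since the error bound is trivial otherwise. For two points on one manifold, $\mathbb E|h(x)-h(x')|^2=2V$. So the rule errs on such pairs with probability at most $128V$.

For independent manifolds, we first show that $h$ is rarely short. We have $\ell_*=\Theta(1/T)$ and $\Lambda=O(1/T)$, and Lemma 4 gives
$$\mathbb E_m\frac{(\ell-\ell_*)^2}\ell\le9(\Delta+\Lambda w_*).$$
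A class with $\ell\ge2\ell_*$ has $(\ell-\ell_*)^2/\ell\ge\ell_*/2$. Such classes therefore form a fraction $O(w_*+\epsilon)$. Every other class has
$$|\mu|^2\ge\alpha\Big(\frac1\ell-1\Big)\ge\frac{T(1-w_*)-\alpha}2\ge0.36\,T,$$
so its mean of $h$ has norm at least $0.6$.

Since $\hat V\le w$, only a fraction $O(w_*+\epsilon)$ of the training points have $|h|<1/2$. Lemma 8 then gives $\mathbb E(\frac14-|h|^2)_+=O(w_*+\epsilon)$, and hence $\Pr[|h(x)|<1/4]=O(w_*+\epsilon)$.

If $|h(x)|\ge1/4$ and $|h(x)-h(x')|\le1/8$, then $h(x)^\top h(x')\ge1/32$. For independent $x,x'$,
$$\mathbb E\big(h(x)^\top h(x')\big)^2=\|\mathbb E\,hh^\top\|_F^2\le\frac2T+2\epsilon^2 .$$
By (2), $1/T=O(w_*)$, and Markov's inequality completes the proof. ∎
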